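# On a monotonicity proof of the random-threshold representation of average excesses for heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stupfler (2019) expressed the empirical average $f$-excess above an intermediate order statistic through sums taken above a deterministic quantile. His theorem concerns independent data from a continuous distribution with tail index $\gamma>0$, and functions $f$ whose derivative is regularly varying with index $a-1$, where $0\le 2a\gamma<1$. It assumes a second-order condition and a bound on the number of exceedances, and its proof uses a weighted Gaussian approximation of the tail empirical process. We prove the full theorem, and its extension to other random thresholds, by comparing two monotone functions at finitely many deterministic points. Chebyshev's inequality gives the representation, and Lyapunov's theorem gives the normal limit. The second-order assumptions enter only through a local condition on the quantile function. In the same framework, we show that this condition is also necessary for the representation at the order statistic.

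**Keywords** Average excess · Expected shortfall · Heavy-tailed distribution · Hill estimator · Monotonicity · Random threshold

**AMS 2000 Subject Classifications** 62G20 · 62G30 · 62G32

## 1 Introduction and motivation

Inference about a heavy tail, whether of insurance claims or of financial losses, relies on the observations that exceed a high threshold. In practice the threshold is read off the sample. If $X_{1,n}\le\dots\le X_{n,n}$ are the ordered observations, one usually keeps the $k$ values above $X_{n-k,n}$, where $k\to\infty$ and $k/n\to0$. The standard example is the estimator of the tail index $\gamma$ due to Hill (1975),
$$\widehat\gamma(k)=\frac1k\sum_{i=1}^k\log\frac{X_{n-i+1,n}}{X_{n-k,n}}.$$
Theory is easier when the threshold is the true quantile $u$ of level $1-k/n$, because
$$\widetilde\gamma(k)=\frac{\sum_{i=1}^n\log(X_i/u)\,\mathbb 1_{\{X_i>u\}}}{\sum_{i=1}^n\mathbb 1_{\{X_i>u\}}}$$
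involves only sums of independent terms. Under second-order assumptions, Stupfler (2019) showed that
$$\widehat\gamma(k)=\widetilde\gamma(k)+o_{\mathbb P}(1/\sqrt k).\tag{1}$$
This is the case $f=\log$ of his Theorem 1, which treats average excesses of $f(X)$ for a class of functions $f$. It reduces the joint convergence of several such estimators to the ordinary central limit theorem.

The only proof of the general theorem known to us is the original one. As described in Sections 2 and 4 of Stupfler (2019), it is built on a weighted Gaussian approximation of the tail empirical process. Later comparisons of random and deterministic thresholds also use empirical process theory. Drees and Knežević (2019) establish asymptotic equicontinuity for time series, and Necir (2026, Proposition 1) uses covering numbers to obtain a version of (1) for censored data.

The closest elementary work is older. Hsing (1991) found the limit law of the Hill estimator for dependent data by counting exceedances of deterministic thresholds at relative distance $O(1/\sqrt k)$ from $u$. He inverted these counts to obtain the joint limit of the order statistic and the sum of log-excesses, and he bounded separately the contribution of the observations between the two thresholds. See also Hill (2010). Shifted deterministic thresholds already underlie the proof of the Bahadur representation by Ghosh (1971). For the expected shortfall at a fixed level, Wei and Zitikis (2022, Corollary 2.1) control the effect of the random threshold by a monotonicity bound. We borrow both the shifted thresholds and this bound, together with the grid argument from the theorems of Pólya and Glivenko–Cantelli.

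Our simplification is that the random threshold does not have to be analysed. Raising the threshold lowers the number of exceedances, and it lowers the sum of the excesses. After scaling, these two losses are nondecreasing functions of the threshold with the same limit at each shifted deterministic threshold. They are therefore close at *any* random threshold in the same range. An exact identity turns this closeness into the theorem.

No process is approximated, and no tightness or entropy bound is proved. We need neither the limit law nor a Bahadur representation of $X_{n-k,n}$. One argument covers every admissible $f$ and every $\sqrt k$-consistent threshold, and it can be reversed to show exactly when the representation holds at $X_{n-k,n}$.

Section 2 states the results. Section 3 draws consequences for the Hill estimator, expected shortfalls and dependent data, and Section 4 concludes. All proofs are in the Supplementary Material that follows Section 4. Its Parts A and B form the complete proof of Stupfler's theorem.

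## 2 Framework and main results

Let $X$ have distribution function $F$, survival function $\overline F=1-F$ and tail quantile function $U(t)=\inf\{s:F(s)\ge1-1/t\}$, $t>1$. A measurable, ultimately positive function $g$ is regularly varying with index $\beta$ if $g(tz)/g(t)\to z^\beta$ as $t\to\infty$, for all $z>0$. We group the first-order assumptions of Stupfler (2019) into one condition.

**Condition $\mathcal H$.**

- $X_1,\dots,X_n$ are independent copies of $X$, the function $F$ is continuous, and $U$ is regularly varying with index $\gamma>0$.
- The integers $k=k(n)$ satisfy $k\to\infty$ and $k/n\to0$.
- Near infinity, $f$ is increasing and continuously differentiable. Its derivative is regularly varying with index $a-1$, where $0\le2a\gamma<1$.

**Definition 1** (Stupfler 2019). The average $f$-excess above $t$ and its empirical version are
$$\mathrm{AE}_f(t)=\mathbb E\big(f(X)-f(t)\mid X>t\big),\qquad \widehat{\mathrm{AE}}_f(t)=\frac{S(t)}{N(t)},$$
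where
$$N(t)=\sum_{i=1}^n\mathbb 1_{\{X_i>t\}},\qquad S(t)=\sum_{i=1}^n[f(X_i)-f(t)]\,\mathbb 1_{\{X_i>t\}}.$$

Ratios with a zero denominator may be given any value, since they will occur with probability tending to $0$. For real $x$ and $n$ large enough, put
$$u=U(n/k),\qquad u_x=U\!\left(\frac{n}{k-x\sqrt k}\right).$$
The threshold $u_x$ is nondecreasing in $x$, and $u_0=u$. Because $F$ is continuous,
$$\mathbb E\,N(u_x)=n\overline F(u_x)=k-x\sqrt k.\tag{2}$$
We need one further assumption, which specifies where these thresholds lie.

**Condition $\mathcal L$.** For every real $x$, $\ \sqrt k\,(u_x/u-1)\to\gamma x$.

This is the quantile form of the classical criterion for asymptotic normality of an intermediate order statistic (Smirnov 1967; see also Falk 1989). Stupfler (2019) assumes instead that $\sqrt kA(n/k)=O(1)$, with $A$ as in the next condition.

**Condition $\mathcal C_2(\gamma,\rho,A)$.** For some $\rho\le0$ and some function $A$ of constant sign tending to $0$ at infinity,
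$$\lim_{t\to\infty}\frac1{A(t)}\left[\frac{U(tz)}{U(t)}-z^\gamma\right]=z^\gamma\int_1^zs^{\rho-1}\,ds\qquad\text{for all }z>0.$$

**Proposition 1.** *Assume $\mathcal H$. Then $\mathcal L$ holds in each of the following cases:*

*(i) $\mathcal C_2(\gamma,\rho,A)$ holds and $\sqrt kA(n/k)=O(1)$;*

*(ii) $U$ is differentiable near infinity and satisfies the von Mises condition $tU'(t)/U(t)\to\gamma$.*

By part (i), the following result contains Theorems 1 and 3 of Stupfler (2019).

**Theorem 1.** *Assume $\mathcal H$ and $\mathcal L$. For any random threshold $T=T_n$ such that $T/u-1=O_{\mathbb P}(1/\sqrt k)$,*
$$\frac{\widehat{\mathrm{AE}}_f(T)}{\mathrm{AE}_f(u)}-1=\left(\frac{\widehat{\mathrm{AE}}_f(u)}{\mathrm{AE}_f(u)}-1\right)+a\gamma\left(\frac{N(u)}{N(T)}-1\right)+o_{\mathbb P}\!\left(\frac1{\sqrt k}\right).\tag{3}$$
*The choice $T=X_{n-k,n}$ is admissible. In that case $N(T)=k=n\overline F(u)$ almost surely, and*
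$$\sqrt k\left(\frac{\widehat{\mathrm{AE}}_f(X_{n-k,n})}{\mathrm{AE}_f(u)}-1\right)\xrightarrow{d}\mathcal N\!\left(0,\frac1{1-2a\gamma}+a^2\gamma^2\right).\tag{4}$$

The threshold $T$ may depend on the sample in any way. Our second result shows that condition $\mathcal L$ cannot be weakened.

**Theorem 2.** *Assume $\mathcal H$. If (3) holds for $T=X_{n-k,n}$, then $\mathcal L$ holds.*

## 3 Applications

### 3.1 The Hill estimator

For $f=\log$ we have $a=0$, and $\mathrm{AE}_f(u)\to\gamma$ by Lemma 1 below. At $T=X_{n-k,n}$, relation (3) is then the same as (1). Theorems 1 and 2 give the following.

**Corollary 1.** *Assume $\mathcal H$ with $f=\log$. Then (1) holds if and only if $\mathcal L$ holds.*

In particular, under the von Mises condition, (1) holds for every sequence with $k\to\infty$ and $k/n\to0$. No restriction on the bias of the Hill estimator is needed.

### 3.2 Expected shortfalls

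Let $\mathrm{ES}_f(t)=\mathrm{AE}_f(t)+f(t)$ and $\widehat{\mathrm{ES}}_f(t)=\widehat{\mathrm{AE}}_f(t)+f(t)$. For these quantities even $\mathcal L$ can be dropped.

**Proposition 2.** *Assume $\mathcal H$, and that $tf'(t)/f(t)\to a>0$. Then*
$$\begin{aligned}\frac{\widehat{\mathrm{ES}}_f(X_{n-k,n})}{\mathrm{ES}_f(u)}-1&=a\gamma\left(\frac{S(u)}{\mathbb E\,S(u)}-1\right)+o_{\mathbb P}\!\left(\frac1{\sqrt k}\right)\\&=\left(\frac{\widehat{\mathrm{ES}}_f(u)}{\mathrm{ES}_f(u)}-1\right)+a\gamma\left(\frac{N(u)}k-1\right)+o_{\mathbb P}\!\left(\frac1{\sqrt k}\right).\end{aligned}$$
*Multiplied by $\sqrt k$, the left-hand side converges in distribution to $\mathcal N\big(0,\,2a^2\gamma^2(1-a\gamma)/(1-2a\gamma)\big)$.*

These are Theorem 2 and Corollary 2 of Stupfler (2019) without their second-order assumptions. That sums of the top $k$ observations are asymptotically normal under first-order regular variation alone goes back to Csörgő and Mason (1986).

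### 3.3 Dependent observations

The proof of (3) uses independence only to bound variances, so it applies to some dependent sequences as well.

**Corollary 2.** *Assume $\mathcal H$ and $\mathcal L$, except that the copies $X_i$ of $X$ need not be independent. Suppose instead that there is a constant $K$ such that*
$$\operatorname{Var}\Big(\sum_{i=1}^ng(X_i)\Big)\le Kn\,\mathbb E[g(X)^2]\tag{5}$$
*for all $n$ and all Borel functions $g$ with $\mathbb E[g(X)^2]<\infty$. Then (3) holds whenever $T/u-1=O_{\mathbb P}(1/\sqrt k)$, and in particular for $T=X_{n-k,n}$.*

For a stationary sequence, let $r_j$ be the maximal correlation between $X_1$ and $X_{1+j}$. If $\sum_{j\ge1}r_j<\infty$, expanding the variance gives (5) with $K=1+2\sum_{j\ge1}r_j$.

## 4 Conclusion and discussion

The representation (3) comes from the monotonicity of $N$ and $S$, combined with the weak law of large numbers at deterministic thresholds. Under $\mathcal H$, its validity at the order statistic depends only on the behaviour of $U$ within relative distance $O(1/\sqrt k)$ of $n/k$. The second-order assumptions are one way to guarantee that behaviour. They remain useful for the separate task of evaluating a bias such as $\mathrm{AE}_{\log}(u)-\gamma$.

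Stupfler (2019, Section 4) suggests extending the representation to time series. Corollary 2 does so only under (5). It does not cover general $\beta$-mixing sequences, and it makes no claim about the limit law, which would require a central limit theorem for $(S(u),N(u))$ in the model at hand.

## Supplementary Material: proofs

Condition $\mathcal H$ is in force throughout. We use two deterministic facts from de Haan and Ferreira (2006).

- **Potter's bounds** (Proposition B.1.9). If $g$ is regularly varying with index $\beta$ and $\varepsilon\in(0,1)$, then for all large enough $t$ and $tz$,
$$(1-\varepsilon)z^\beta\min(z^\varepsilon,z^{-\varepsilon})\le \frac{g(tz)}{g(t)}\le(1+\varepsilon)z^\beta\max(z^\varepsilon,z^{-\varepsilon}).$$
In particular $g(tz)/g(t)\to1$ when $t\to\infty$ and $z\to1$. Thus $u_x/u\to1$ for each $x$.
- **Local uniformity** (a consequence of Theorem 2.3.9). If $\mathcal C_2(\gamma,\rho,A)$ holds, the convergence in it is uniform for $z$ in compact subsets of $(0,\infty)$.

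Every threshold we consider tends to infinity in probability; for $X_{n-k,n}$ this follows from (8) below. We may therefore redefine $f$ to the left of a fixed point and assume that it is continuously differentiable on $\mathbb R$ with $f'>0$. By independence, (5) holds with $K=1$. In particular, the number of observations in a given set has variance at most its mean. We write
$$\theta=a\gamma,\qquad m=\mathrm{AE}_f(u),\qquad c=\gamma uf'(u).$$

### A. Preliminary results

The first lemma is a moment calculation at the deterministic threshold.

**Lemma 1.** *(i) We have $c/m\to1-\theta$ and $\widehat{\mathrm{AE}}_f(u)/m\xrightarrow{\mathbb P}1$.*

*(ii) For every real $b$,*
$$\sqrt k\left[\left(\frac{S(u)}{km}-1\right)-b\left(\frac{N(u)}k-1\right)\right]\xrightarrow{d}\mathcal N\!\left(0,\frac1{1-2\theta}+(1-b)^2\right).$$

*Proof.* Let $\mathbb P(Z>z)=1/z$ for $z\ge1$. Since $\overline F(u)=k/n$, the law of $X$ given $X>u$ is that of $U(Zn/k)$. Given $X>u$, the variable $[f(X)-f(u)]/c$ is therefore distributed as
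$$W_n=\frac1\gamma\int_1^{U(Zn/k)/u}\frac{f'(us)}{f'(u)}\,ds.$$
Apply Potter's bounds to $U$ and $f'$. They show that $W_n$ converges pointwise to
$$W=\frac1\gamma\int_1^{Z^\gamma}s^{a-1}\,ds=\frac{Z^\theta-1}{\theta}\qquad(W=\log Z\text{ if }\theta=0).$$
They also show that $0\le W_n\le K_\varepsilon Z^{(a+\varepsilon)(\gamma+\varepsilon)}$ for $n\ge n_\varepsilon$, where $K_\varepsilon$ and $n_\varepsilon$ are constants. Since $2\theta<1$, we can choose $\varepsilon>0$ and $p>2$ with $p(a+\varepsilon)(\gamma+\varepsilon)<1$. Dominated convergence then gives $W_n\to W$ in $L^p$.

We have $\mathbb EZ^r=1/(1-r)$ for $r<1$, and $\log Z$ is standard exponential. Hence
$$\frac mc=\mathbb EW_n\to\frac1{1-\theta},\qquad\frac{\operatorname{Var}W_n}{(\mathbb EW_n)^2}\to\frac1{1-2\theta}.$$
The variables $\xi_i=\big([f(X_i)-f(u)]/m-b\big)\mathbb 1_{\{X_i>u\}}$ thus satisfy
$$\frac nk\,\mathbb E\xi_1=1-b,\qquad\frac nk\,\mathbb E\xi_1^2\to\frac1{1-2\theta}+(1-b)^2,\qquad\frac nk\,\mathbb E|\xi_1|^p=O(1).$$
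Taking $b=0$ shows that $S(u)/(km)$ has mean $1$ and variance $O(1/k)$. The same is true of $N(u)/k$, so Chebyshev's inequality gives (i).

The expression in (ii) equals $k^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)$. Its variance has the stated limit because $k/n\to0$, and its Lyapunov ratio of order $p$ is $O(k^{1-p/2})\to0$. Lyapunov's theorem gives (ii). ∎

The second lemma handles the random threshold. Since $S(t)=\int_t^\infty N(s)f'(s)\,ds$, both functions
$$C_n(t)=\frac{N(u)-N(t)}{\sqrt k},\qquad D_n(t)=\frac{S(u)-S(t)}{c\sqrt k}=\frac1{c\sqrt k}\int_u^tN(s)f'(s)\,ds$$
are nondecreasing in $t$. Put $G_n(t)=\sqrt k\,[f(t)-f(u)]/c$. Because $N$ is monotone,
$$D_n(t)\ \text{ lies between }\ \frac{N(u)}k\,G_n(t)\ \text{ and }\ \frac{N(t)}k\,G_n(t).\tag{6}$$
By the mean value theorem and Potter's bounds for $f'$,
$$G_n(t_n)=(1+o(1))\,\frac{\sqrt k}\gamma\left(\frac{t_n}u-1\right)\qquad\text{whenever }t_n/u\to1.\tag{7}$$

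**Lemma 2.** *If $\mathcal L$ holds and $T/u-1=O_{\mathbb P}(1/\sqrt k)$, then $C_n(T)=O_{\mathbb P}(1)$ and $D_n(T)-C_n(T)=o_{\mathbb P}(1)$.*

*Proof.* Fix $x$. Up to sign, $N(u)-N(u_x)$ counts the observations between $u$ and $u_x$. By (2), $C_n(u_x)$ therefore has mean $x$ and variance at most $|x|/\sqrt k$, so $C_n(u_x)\to x$ in probability. Similarly, $N(u)/k$ and $N(u_x)/k$ tend to $1$ in probability. By (7) and $\mathcal L$ we have $G_n(u_x)\to x$, so (6) gives $D_n(u_x)\to x$ in probability.

Now fix integers $M,J\ge1$, and let $\Gamma$ be the finite set of multiples of $1/J$ in $[-M,M]$. Then
$$\delta_n=\max_{x\in\Gamma}\big(|C_n(u_x)-x|+|D_n(u_x)-x|\big)\xrightarrow{\mathbb P}0.$$
On the event $\{u_{-M}\le T\le u_M\}$, there are neighbouring points $x<y$ of $\Gamma$ with $u_x\le T\le u_y$. By monotonicity, both $C_n(T)$ and $D_n(T)$ lie in $[x-\delta_n,\,y+\delta_n]$. On this event, therefore,
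$$|C_n(T)|\le M+\delta_n,\qquad|D_n(T)-C_n(T)|\le1/J+2\delta_n.$$
By $\mathcal L$, the event contains $\{\sqrt k\,|T/u-1|\le\gamma M/2\}$ for large $n$. The lower limit of its probability thus tends to $1$ as $M\to\infty$. As $J$ is arbitrary, both claims follow. ∎

### B. Proof of the main theorem

**Proof of Proposition 1.** Let $z_n=(1-x/\sqrt k)^{-1}$, so that $u_x=U(z_nn/k)$ and $\sqrt k(z_n-1)\to x$.

In case (i), the limit in $\mathcal C_2(\gamma,\rho,A)$ is continuous and vanishes at $z=1$. Local uniformity gives
$$u_x/u=z_n^\gamma+o(|A(n/k)|)=1+\gamma x/\sqrt k+o(1/\sqrt k).$$
In case (ii), the mean value theorem applied to $y\mapsto\log U(e^y)$ gives $\log(u_x/u)=(\gamma+o(1))\log z_n$, with the same conclusion. ∎

**Proof of Theorem 1.** When $N(u)$ and $N(T)$ are positive, Definition 1 gives
$$N(T)\big[\widehat{\mathrm{AE}}_f(T)-\widehat{\mathrm{AE}}_f(u)\big]=[N(u)-N(T)]\,\widehat{\mathrm{AE}}_f(u)-[S(u)-S(T)].$$
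The remainder in (3) is
$$R_n=\frac{\widehat{\mathrm{AE}}_f(T)-\widehat{\mathrm{AE}}_f(u)}m-\theta\left(\frac{N(u)}{N(T)}-1\right).$$
It therefore satisfies the exact identity
$$\sqrt k\,R_n=\frac k{N(T)}\left[\left(\frac{\widehat{\mathrm{AE}}_f(u)}m-\theta\right)C_n(T)-\frac cm\,D_n(T)\right].\tag{$*$}$$
By Lemma 1(i), both $\widehat{\mathrm{AE}}_f(u)/m-\theta$ and $c/m$ tend to $1-\theta$ in probability. By Lemma 2, the square bracket is then $o_{\mathbb P}(1)$. Also $N(T)/k=N(u)/k-C_n(T)/\sqrt k\to1$ in probability. This proves (3).

Now let $T=X_{n-k,n}$, so that $T\le t$ if and only if $N(t)\le k$. For $M>0$ and large $n$, (2) and Chebyshev's inequality give
$$\mathbb P\big(T\notin[u_{-M},u_M]\big)\le\mathbb P\big(N(u_{-M})\le k\big)+\mathbb P\big(N(u_M)>k\big)\le\frac2{M^2}.\tag{8}$$
Together with $\mathcal L$, this shows that $T/u-1=O_{\mathbb P}(1/\sqrt k)$. There are almost surely no ties, so $N(T)=k$ and
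$$\sqrt k\left(\frac{\widehat{\mathrm{AE}}_f(T)}m-1\right)=\sqrt k\left(\frac{S(u)}{km}-1\right)-\frac cm\,D_n(T).$$
By Lemmas 1(i) and 2,
$$\frac cm\,D_n(T)=(1-\theta)\sqrt k\left(\frac{N(u)}k-1\right)+o_{\mathbb P}(1).$$
Lemma 1(ii) with $b=1-\theta$ now gives (4). ∎

### C. Proofs of the further results

Lemma 1 and relations (6), (7), (8) and $(*)$ were obtained without $\mathcal L$. In the next two proofs $T=X_{n-k,n}$. Since $N(T)=k$, the central limit theorem for binomial variables and (6) give
$$C_n(T)=\frac{N(u)-k}{\sqrt k}\xrightarrow{d}\mathcal N(0,1),\qquad|D_n(T)-G_n(T)|\le\frac{|C_n(T)|\,|G_n(T)|}{\sqrt k}.\tag{9}$$

**Proof of Theorem 2.** Suppose that $\sqrt kR_n=o_{\mathbb P}(1)$. Then $(*)$ and Lemma 1(i) give $D_n(T)=C_n(T)+o_{\mathbb P}(1)$. By (9),
$$G_n(T)=(1+o_{\mathbb P}(1))\,D_n(T)\xrightarrow{d}\mathcal N(0,1).$$
The standard normal distribution function $\Phi$ is continuous, so the distribution function of $G_n(T)$ converges to it uniformly. As $G_n$ is deterministic and strictly increasing, for each $x$ we get
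$$\Phi(G_n(u_x))+o(1)=\mathbb P\big(G_n(T)\le G_n(u_x)\big)=\mathbb P(T\le u_x)=\mathbb P\big(N(u_x)\le k\big).$$
The binomial variable $N(u_x)$ has mean $k-x\sqrt k$ and variance $k(1+o(1))$, so the last probability tends to $\Phi(x)$. Hence $G_n(u_x)\to x$. By (7), this is condition $\mathcal L$. ∎

**Proof of Proposition 2.** Since $u_{\pm M}/u\to1$, inequality (8) gives $T/u\to1$ in probability. By (7), $G_n(T)=o_{\mathbb P}(\sqrt k)$, and then (9) gives $G_n(T)-D_n(T)=o_{\mathbb P}(1)$. Consequently,
$$\widehat{\mathrm{ES}}_f(T)-\mathrm{ES}_f(u)=\frac{S(u)}k-m+\frac c{\sqrt k}\,[G_n(T)-D_n(T)]=\frac{S(u)}k-m+o_{\mathbb P}\!\left(\frac m{\sqrt k}\right).$$
The leading term can be written in two ways:
$$\frac{S(u)}k-m=m\left(\frac{S(u)}{\mathbb E\,S(u)}-1\right)=\widehat{\mathrm{ES}}_f(u)-\mathrm{ES}_f(u)+\widehat{\mathrm{AE}}_f(u)\left(\frac{N(u)}k-1\right).$$
Both expressions in large parentheses are $O_{\mathbb P}(1/\sqrt k)$. The additional assumption on $f$ says that $c/f(u)\to\theta$. By Lemma 1(i), $m/\mathrm{ES}_f(u)=m/(m+f(u))\to\theta$, and $\widehat{\mathrm{AE}}_f(u)/\mathrm{ES}_f(u)\to\theta$ in probability. Dividing by $\mathrm{ES}_f(u)$ gives both representations.

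Lemma 1(ii) with $b=0$ gives the normal limit, with variance $\theta^2[1/(1-2\theta)+1]=2\theta^2(1-\theta)/(1-2\theta)$. ∎

**Proof of Corollary 2.** Relation (3) and the admissibility of $X_{n-k,n}$ were deduced from Lemma 1(i), Lemma 2, inequality (8) and the algebraic identity $(*)$. None of these requires the absence of ties. Their proofs use independence only through (5) with $K=1$. For general $K$, each variance bound and the right-hand side of (8) are multiplied by $K$, and the conclusions are unchanged. ∎
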